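# Nonlinear Pricing with a Lagged Perception of the Marginal Price: When Block Tariffs Are Exactly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a regular continuum of types, screening theory recommends a marginal price that varies continuously, while actual tariffs have a few flat tiers. This paper shows that misperception can make tiers exactly optimal, without any cost of complexity. Consumers respond to a weighted average of the prices of earlier units, and the principal chooses any bounded, nondecreasing marginal price. We study interior ranges of quantities on which the optimal marginal price for rational consumers is smooth, nondegenerate and strictly increasing. For short lags, and outside a borderline case, the sign of one Fourier transform decides whether tiers comparable in width to the lag appear. If the lag also satisfies an explicit dispersion condition, every optimal scheme is a block tariff on such a range, and we find the asymptotic width of every tier. For a monopolist facing uniform types, the width is three times the mean lag. If her consumers average over a window, it is the window times one plus the pass-through rate. Two further results remove one restriction each. For weights that vanish linearly at the margin, tiers are locally finite at any size of the bias. For a short common window, we solve the monopoly problem over all Lipschitz schemes, and near-optimal quantities converge to a geometric progression.

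**Highlights**

- An arbitrarily short lag of limited dispersion turns a smooth optimal increasing-rate scheme into an exact block tariff on interior ranges.
- For a monopolist with uniform types, consecutive thresholds then have ratio $1+3a_1+o(a_1)$, where $a_1$ is the mean proportional lag.
- The results on short lags also cover regulated utilities and progressive taxes with quasilinear preferences, and allow several perceptions in one population.
- With a short common window and unrestricted schemes, the maximal profit is approached by selling packages whose sizes form a geometric progression.

## 1 Introduction

Electricity tariffs, water tariffs and income taxes usually consist of a small number of tiers, each with a constant marginal price. The standard theory does not deliver this form. When types are regularly distributed on an interval, the optimal marginal price typically changes with every unit, and a block tariff is only an approximation to it.

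There is also evidence that consumers do not respond to the price of their last unit. Murillo Taborda (2021) models the perceived price as an arbitrary weighted average of the prices of earlier units, and asks which scheme is optimal. Because the resulting variational problem has a distributed delay, he restricts attention to quadratic schemes. He studies two-tier tariffs separately, as an institution taken as given.

This paper shows that the two topics are connected: the delay itself can produce the tiers. A consumer whose perception lags pays for a price increase before he fully notices it. By concentrating many small increases in one step, the principal collects them from consumers who would otherwise have stopped buying. Large steps also move the price away from its ideal level, and the balance of the two effects selects a definite width. We obtain the following results.

- **Block tariffs.** Take increasing-rate schemes, short lags, and an interior range on which the rational optimum is smooth and strictly increasing. Theorem 3.2.1 gives a criterion for tiers to appear. The main result, Theorem 3.3.1, shows that under a dispersion condition every optimum has finitely many tiers on that range, and it determines their widths. The principal is free to use a smooth scheme, and no periodicity is assumed.
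- **Long lags and unrestricted schemes.** Theorem 3.4.1 obtains block tariffs for a bias of any size, in a class that includes triangular weights. Theorem 3.5.1 drops the restriction to increasing rates for a monopolist whose consumers share a short averaging window, and the solution is again discrete.

Empirical estimates point to long lags. The short-lag theorems are therefore not a calibration. They show that the continuous textbook solution can lose its form under an arbitrarily small bias.

ORGANIZATION OF THIS PAPER: Section 2 reviews related work, and subsection 3.1 sets up the model. Subsection 3.2 studies when tiers appear, and subsection 3.3 derives the optimal block tariff. Subsections 3.4 and 3.5 treat long lags and unrestricted schemes. The proofs are collected in the appendix.

## 2 Literature review

Liebman and Zeckhauser (2004) argue that people replace marginal prices by average prices. Ito (2014) finds this behavior in electricity demand and estimates the perceived price as a weighted average of marginal prices. Shaffer (2020) finds that perceptions differ across households.

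The closest theoretical papers are Martimort and Stole (2020) and Murillo Taborda (2021). The first characterizes the monopoly scheme under average-price bias. The second studies the model used here and finds the best quadratic scheme for uniform types and quadratic utility and cost. Farhi and Gabaix (2020) derive first-order conditions for nonlinear taxes under general misperceptions. None of these papers derives tiers. The effect studied here comes from the second variation, so a smooth solution of the first-order conditions does not reveal it.

For rational consumers, the benchmark is due to Mussa and Rosen (1978) and Maskin and Riley (1984). Coarse tariffs are usually justified as good approximations (Wilson, 1993; Bergemann et al., 2026) or by the cost of managing a menu (Bagh and Bhargava, 2013). Matějka (2015) obtains discrete price levels from consumer inattention to a random linear price. Wong (2026) obtains pooling from misspecified learning with two types. To my knowledge, neither the exact optimality of block tariffs under misperceived marginal prices nor a formula for their width has been established before.

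Several tools come from other fields. The perturbations used for Theorem 3.4.1 and for the first part of Theorem 3.2.1 adapt those with which Lachand-Robert and Peletier (2001) and Lamboley and Novruzi (2009) prove that certain optimal convex shapes are polygons. A negative Fourier component is the criterion of Likos et al. (2001) for clustering of soft particles. Rescaling around a point to identify a locally periodic structure is in the spirit of Alberti and Müller (2001).

Our limit problem is a one-dimensional electron gas (Kunz, 1974) with a modified short-range interaction and freely divisible charge. We solve it by combining the smearing of Onsager (1939) with a bound of the linear programming type of Cohn and Kumar (2007). Periodicity for other one-dimensional energies is proved by Giuliani, Lebowitz and Lieb (2009) and De Luca et al. (2026), using reflection positivity or complete monotonicity. We assume neither property.

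## 3 Model

### 3.1 Model setup

Quantities lie in $[0,Q]$. A consumer of type $\theta\in[\theta_0,\theta_1]$ has payoff $\theta q+h(q)-P(q)$. Types have distribution $F$, with a density $f$ that is positive and $C^1$ on $[\theta_0,\theta_1]$. The function $h$ is concave and $C^3$, the cost $C$ is convex and $C^2$, and $h(0)=C(0)=P(0)=0$. We write $p=P'$.

The perceived marginal price is
$$
Kp(q):=\mathbb E\big[p\big((1-\sigma\xi)q\big)\big]. \tag{3.1.1}
$$
The random variable $\xi\in[0,1)$ gives the shape of the lag, and $\sigma\in(0,1]$ gives its size. When $\xi$ is uniform on $[0,1)$ we say that the consumer uses a *window*. He then perceives the average price of the last fraction $\sigma$ of his consumption. This is the marginal price in the limit $\sigma\to0$ and the average price when $\sigma=1$.

The population may consist of finitely many groups, independent of $\theta$, each with its own law of $\xi$. Brackets $\langle\cdot\rangle$ denote the average over groups. The mean lag is $a_1q$, where $a_1:=\sigma\langle\mathbb E\xi\rangle$ is the measure of bias used by Murillo Taborda (2021).

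A consumer expands his consumption until the perceived price reaches his marginal utility:
$$
q(\theta):=\inf\{q\in(0,Q]:\ \theta+h'(q)\le Kp(q)\},\qquad \inf\emptyset:=Q. \tag{3.1.2}
$$

Until subsection 3.5, the principal chooses from the set $\mathcal P$ of all nondecreasing functions $p:[0,Q]\to[0,\bar p]$, for a fixed $\bar p$. She maximizes profit plus $\alpha\in[0,1)$ times true consumer surplus. The monopolist has $\alpha=0$, and a regulator can include environmental damage in $C$.

For $p\in\mathcal P$ the function $Kp-h'$ is nondecreasing. Hence, for almost every $q$, unit $q$ is bought by the types above $Kp(q)-h'(q)$. Adding over units, as in Wilson (1993), the objective is
$$
J_\sigma(p)=\int_0^Q\big\langle L(q,p(q),Kp(q))\big\rangle\,dq, \tag{3.1.3}
$$
$$
L(q,p,r):=\int_{\{\theta>r-h'(q)\}}\big[p-C'(q)+\alpha(\theta+h'(q)-p)\big]\,dF(\theta).
$$
The function $L$ is continuous, and it is affine in $p$. An optimum $p_\sigma$ exists by Helly's selection theorem and dominated convergence. We take it right-continuous. It need not be unique, and our statements hold uniformly over all optima. Rational consumers correspond to $J_0(p):=\int_0^Q L(q,p(q),p(q))\,dq$.

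**Assumption 3.1.1.** There are an open interval $I\subset(0,Q)$ and a function $p^*\in C^1(I)$ with $p^{*\prime}>0$ such that every maximizer of $J_0$ in $\mathcal P$ equals $p^*$ on $I$. The derivatives $L_p$ and $L_r$ are $C^1$ near the curve $\{(q,p^*(q),p^*(q)):q\in I\}$. Along this curve,
$$
L_p+L_r=0\quad\text{and}\quad 2b+c>0,\qquad\text{where } b:=-L_{pr},\ \ c:=-L_{rr}.
$$

These are the first-order and strict second-order conditions of the rational problem. In particular, with rational consumers the monotonicity constraint is slack on $I$, and there are no tiers there.

The market will matter through the single function $\rho:=b/(2b+c)$. Direct differentiation gives
$$
\rho(q)=\frac{1-\alpha}{\varphi'\big(p^*(q)-h'(q)\big)},\qquad \varphi(\theta):=\theta-(1-\alpha)\frac{1-F(\theta)}{f(\theta)}. \tag{3.1.4}
$$
Under Assumption 3.1.1 this is positive. For a monopolist it is the rate at which the marginal cost of unit $q$ is passed through to its price. With uniform types, $\rho=(1-\alpha)/(2-\alpha)$.

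As an example, take the monopolist of Murillo Taborda (2021), with uniform types, $h=h_1q-\frac{h_2}2q^2$ and $C=c_1q+\frac{c_2}2q^2$. Suppose that $A:=\theta_1+h_1-c_1$ lies in $(0,2(\theta_1-\theta_0))$, so that some but not all types are served, and that $Q$ and $\bar p$ are large. If $c_2>h_2$, pointwise maximization gives Assumption 3.1.1 with
$$
I=\Big(0,\frac{A}{c_2+h_2}\Big),\qquad p^*(q)=c_1+\frac A2+\frac{c_2-h_2}{2}\,q,\qquad \rho=\frac12 .
$$

**Definition 3.1.1.** A *tier* is a maximal open interval on which $p$ is constant. A scheme is a *block tariff* on a compact interval if that interval contains only finitely many points of the support of the measure $dp$.

### 3.2 When do tiers appear?

Let $\xi'$ be an independent copy of $\xi$ within the same group. For $q\in I$, define the even signed measure of total mass one
$$
\kappa_q:=\big\langle \rho\,\mathrm{Law}(\xi)+\rho\,\mathrm{Law}(-\xi)+(1-2\rho)\,\mathrm{Law}(\xi-\xi')\big\rangle,\qquad\rho=\rho(q). \tag{3.2.1}
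$$
Its Fourier transform is
$$
\hat\kappa_q(\omega)=\big\langle 2\rho\,\mathbb E\cos\omega\xi+(1-2\rho)\,|\mathbb E e^{i\omega\xi}|^2\big\rangle .
$$
Up to a positive factor, this is the principal's second-order loss from a price oscillation of frequency $\omega$ on the scale of the lag. For rational consumers it equals one.

**Theorem 3.2.1.** *Let Assumption 3.1.1 hold and let $I_0\subset I$ be a compact interval.*

1. *Suppose that $\hat\kappa_q$ takes a negative value for every $q\in I_0$. Then there are $\delta,R>0$ such that, for all small $\sigma$ and all $q\in I_0$, the function $p_\sigma$ is constant on some interval of length $\delta\sigma$ inside $[q-R\sigma,q+R\sigma]$.*
2. *Suppose that $\hat\kappa_q>0$ on $\mathbb R$ for every $q\in I_0$. Then all tiers of $p_\sigma$ that meet $I_0$ have width $o(\sigma)$, and all its jumps in $I_0$ have size $o(\sigma)$.*

**Proof:** Appendix A.3.2.1. ∎

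The theorem leaves open the case in which $\hat\kappa_q$ is nonnegative and has a zero.

For a window, $\hat\kappa_q(2\pi)=0$ and $\hat\kappa_q'(2\pi)=\rho/\pi$, so the first case applies whenever $\rho\ne0$. The conclusion survives the presence of some rational consumers. If $\rho=\frac12$, a share $\lambda$ has $\xi=0$, and the rest use a window, then $\hat\kappa_q(3\pi/2)<0$ for all $\lambda<2/(3\pi+2)\approx0.175$.

In contrast, the density $3(1-t)^2$ has $\mathbb E\cos\omega\xi=6(\omega-\sin\omega)/\omega^3>0$. It falls in the second case when $0<\rho\le\frac12$. Thus the mean lag, which alone determines the best quadratic scheme, does not determine the form of the optimum.

### 3.3 The optimal block tariff

Suppose now that in each group $\xi$ has a bounded density $w$ that is right-continuous at $0$. Then $\kappa_q$ has a bounded density, also written $\kappa_q$, which is continuous at $0$. Define
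$$
\ell(q):=3\int|x|\,\kappa_q(x)\,dx=\big\langle 6\rho\,\mathbb E\xi+3(1-2\rho)\,\mathbb E|\xi-\xi'|\big\rangle. \tag{3.3.1}
$$

**Assumption 3.3.1 (at $q$).** We have $\ell=\ell(q)>1$ and $\ell\,\kappa_q(0)<1$, and the function
$$
W(x):=\frac{(\ell-|x|)_+^3}{6\ell^2}-\int(y-|x|)_+\,\kappa_q(y)\,dy \tag{3.3.2}
$$
is strictly positive for $0<x<\ell$.

This condition limits the dispersion of the lag. When $\rho=\frac12$, it is a strict form of the following requirement: the lag in the population is smaller, in the convex order, than the lag with the same mean whose density decreases linearly to zero.

**Theorem 3.3.1.** *Let Assumption 3.1.1 hold, and let Assumption 3.3.1 hold at every point of a compact interval $I_0\subset I$. Then, for all sufficiently small $\sigma>0$, every optimal scheme in $\mathcal P$ is a block tariff on $I_0$. Uniformly over its tiers $(q_j,q_{j+1})$ that meet $I_0$,*
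$$
\frac{q_{j+1}}{q_j}=1+\ell(q_j)\,\sigma+o(\sigma),\qquad p_\sigma(q_j)-p_\sigma(q_j-)=\ell(q_j)\,\sigma q_j\,p^{*\prime}(q_j)+o(\sigma).
$$
*In particular, $\sigma$ times the number of these tiers converges to $\int_{I_0}\frac{dq}{q\,\ell(q)}$.*

**Proof:** Appendix A.3.3.1. ∎

The widths are asymptotic, but the block structure is exact: between consecutive thresholds the optimal marginal price does not move at all. The next proposition verifies the dispersion condition in the leading cases.

**Proposition 3.3.2.** *Assumption 3.3.1 holds in each of the following cases.*

1. *All consumers use the same window and $\rho>0$. Then $\ell=1+\rho$.*
2. *$\rho=\frac12$, and each group has a bounded density that is symmetric and unimodal about $\frac12$.*
3. *$\rho=\frac12$, and in each group $\xi$ is uniform on $[0,\tau)$, where $\tau\in[\frac34,1]$ may depend on the group.*

*In the last two cases, $\ell\sigma=3a_1$.*

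**Proof:** Appendix A.3.3.2. ∎

The second case contains the uniform, Bates, symmetric triangular and symmetric PERT shapes mentioned by Murillo Taborda (2021). Consider his model with $c_2>h_2$ and a short lag of any of these shapes. On every compact subinterval of $I$, the optimal increasing-rate scheme is a block tariff with
$$
q_{j+1}/q_j=1+3a_1+o(a_1).
$$
To first order, this ratio does not depend on utility or cost.

The number three has a simple origin. Let $S_\ell$ be the $\ell$-periodic sawtooth equal to $-x$ on $[-\ell/2,\ell/2)$. It is the difference between a staircase and the line that the staircase approximates. For $|y|\le\ell$, the mean of $S_\ell(x)S_\ell(x+y)$ over $x$ is $\ell^2/12-|y|(\ell-|y|)/2$. Integrating against $\kappa_q$ and minimizing over $\ell$ gives (3.3.1). This calculation only identifies a candidate. The proof must exclude all other patterns, including irregular steps and steep continuous ramps.

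The proofs of Theorems 3.2.1 and 3.3.1 use only that $L$ is continuous, is affine in $p$ and satisfies the stated assumptions. They therefore cover two further problems.

- **Regulation and conservation.** With uniform types and a common window, $\ell=(3-2\alpha)/(2-\alpha)$. A regulator who gives more weight to consumers chooses narrower tiers, but they remain wider than the window.
- **Progressive income taxes.** Let $q$ be earnings and $p$ the marginal tax rate. Let preferences be quasilinear, with marginal disutility $m(q,\theta)$ increasing in $q$, and let $\alpha(\theta)$ be a fixed welfare weight relative to public funds. The objective is (3.1.3) with $L=\int_{\{m(q,\theta)<1-r\}}[p+\alpha(\theta)(1-p-m(q,\theta))]\,dF(\theta)$. If this $L$ is continuous and satisfies Assumption 3.1.1 with $\rho>0$, a short common window makes tax brackets exactly optimal on compact subintervals of $I$.

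### 3.4 Bias of arbitrary size

When the weight on a unit vanishes linearly as the unit approaches the margin, tiers are optimal for long lags too. Assumption 3.1.1 is not needed.

**Theorem 3.4.1.** *Let there be one group, let $\sigma\in(0,1]$, and let $h''<0$ on $[0,Q]$. Suppose that $\xi$ has a density $w$ that is Lipschitz on $\mathbb R$ and $C^2$ on some interval $[0,t_0]$, with $w'(0+)>0$. Then every optimal $p\in\mathcal P$ is a block tariff on each compact subinterval of $(0,Q)$ on which $\theta_0<Kp-h'<\theta_1$.*

**Proof:** Appendix A.3.4.1. ∎

The last condition says that these units are bought by some consumers but not by all. The theorem covers symmetric triangular weights over the whole interval $[0,q]$, which have the same mean lag as average-price bias.

### 3.5 Unrestricted price schemes

One may suspect that discreteness comes from the restriction to increasing rates. We now let the monopolist choose any Lipschitz $P$ with $P(0)=0$. All consumers use the same window and follow (3.1.2).

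Put $z:=1-\sigma$. A *ladder* is a set $\Lambda_t:=\{0\}\cup\{t,tz,tz^2,\dots\}$ with $0<t\le Q$. Define
$$
\hat h(y):=\sum_{k\ge0}\sigma z^ky\,h'(z^ky),
$$
and, for an allocation $q(\cdot)$,
$$
\mathcal V(q):=\int_{\theta_0}^{\theta_1}\Big[\Big(\theta-z\frac{1-F(\theta)}{f(\theta)}\Big)q(\theta)+\hat h(q(\theta))-C(q(\theta))\Big]dF(\theta).
$$
Let $\Pi$ be the supremum of $\mathcal V$ over the nondecreasing allocations whose values lie in a single ladder.

**Theorem 3.5.1.** *Suppose that $\theta_1+h'(0)>C'(0)$ and $\theta_1+h'(Q)<C'(Q)$. For every sufficiently short common window, the following statements hold.*

1. *The supremum of profit over Lipschitz schemes is $\Pi$, and it is approached by $C^1$ schemes.*
2. *If the profits of a sequence of schemes tend to $\Pi$, every pointwise limit $q$ of their allocations lies almost everywhere in a single ladder and satisfies $\mathcal V(q)=\Pi$.*
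3. *If $\theta-(1-F)/f$ is nondecreasing, then*
$$
\Pi=\max_{zQ\le t\le Q}\ \int_{\theta_0}^{\theta_1}\max_{y\in\Lambda_t}\Big[\Big(\theta-z\frac{1-F(\theta)}{f(\theta)}\Big)y+\hat h(y)-C(y)\Big]dF(\theta).
$$

**Proof:** Appendix A.3.5.1. ∎

In the limit, the monopolist sells packages on a grid whose consecutive points are exactly one window apart.

The theorem also changes a comparative static. Take the quadratic example of subsection 3.1, now with any $c_2,h_2\ge0$ such that $c_2+h_2>0$. Then $\hat h(y)=h_1y-h_2y^2/(1+z)$ and $a_1=\sigma/2$. Rounding the unconstrained maximizer to a ladder costs $O(\sigma^2)$, so
$$
\Pi=\frac{A^3}{12(\theta_1-\theta_0)\,[(1-a_1)c_2+h_2]}+O(a_1^2).
$$
A short window therefore raises the monopolist's profit whenever $c_2>0$. Among quadratic schemes, Murillo Taborda (2021) finds that a small bias lowers it when $h_2>c_2$. For a common window and $h_2>c_2>0$, that sign is due to the quadratic restriction.

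## A Appendix

The letter $N$ denotes constants that may change from line to line. Monotone functions are said to converge if they converge at every continuity point of the limit. This implies convergence along any sequence tending to such a point, and vague convergence of the derivative measures. If the limit is continuous, the convergence is locally uniform.

### A.3.1 Preliminary lemmas

Assumption 3.1.1 is in force in this part. With $Z:=1-\sigma\xi$, the adjoint of $K$ is $K^*g(s)=\mathbb E[g(s/Z)/Z]$. Let $\phi$ be bounded with compact support in $I$. If $\sigma$ is small and $p$ is close to $p^*$ near that support, the derivative of $J_\sigma$ at $p$ in the direction $\phi$ is $\int G[p]\,\phi$, where
$$
G[p]:=\big\langle L_p(\cdot,Kp)+K^*L_r(\cdot,p,Kp)\big\rangle .
$$
We omit the argument $p$ of $L_p$ because $L$ is affine in it.

**Lemma A.1.** *As $\sigma\to0$, $p_\sigma\to p^*$ locally uniformly on $I$. For small $\sigma$, and for $s,t$ in a given compact subinterval of $I$ with $s\in\operatorname{supp}dp_\sigma$, the oriented integral satisfies*
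$$
\int_s^tG[p_\sigma]\ge0. \tag{A.1}
$$

*Proof.* For $p\in\mathcal P$ we have $0\le p(q)-Kp(q)\le p(q)-p((1-\sigma)q)$, and the integral of the last expression is at most $\sigma Q\bar p$. By uniform continuity of $L$, $J_\sigma\to J_0$ uniformly on $\mathcal P$. Every Helly limit of optima therefore maximizes $J_0$ and equals $p^*$ on $I$. This proves the first claim.

Let $\mu_\varepsilon$ be the restriction of $dp_\sigma$ to $(s-\varepsilon,s+\varepsilon)$, normalized to mass one. Adding a small positive multiple of $\delta_t-\mu_\varepsilon$ to $dp_\sigma$ keeps the scheme in $\mathcal P$. Hence
$$
\int G[p_\sigma](y)\,\big(\mathbf 1_{\{y\ge t\}}-\mu_\varepsilon([0,y])\big)\,dy\le0.
$$
Letting $\varepsilon\to0$ gives (A.1). ∎

**Lemma A.2.** *For each compact interval $I_0\subset I$ there is $N$ such that $|p_\sigma-p^*|\le N\sigma$ on $I_0$ for small $\sigma$.*

*Proof.* Take a compact interval $I_1\subset I$ with $I_0$ in its interior. Choose $0<\gamma<\min_{I_1}p^{*\prime}$ and put $\Gamma:=\max_{I_1}p^{*\prime}$. Write $p=p_\sigma$ and $u=p-p^*$.

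The function $m(q):=\max\{u(q+),-u(q-)\}$ is upper semicontinuous and dominates $|u|$. Let $q_0$ maximize $m(q)-\gamma\operatorname{dist}(q,I_0)$ on $I_1$, and let $M:=m(q_0)$. Then
$$
\sup_{I_0}|u|\le M,\qquad |u(q)|\le M+\gamma|q-q_0|\ \text{ on }I_1, \tag{A.2}
$$
and $\gamma\operatorname{dist}(q_0,I_0)\le M\to0$. If $p$ were constant near $q_0$, then $|u|$ would grow from $q_0$ at a rate above $\gamma$ in one direction, contrary to (A.2). Thus $q_0\in\operatorname{supp}dp$.

Let $\Psi(s,y):=(L_p+L_r)(s,y,y)$. It vanishes at $y=p^*(s)$, and $\Psi_y\le-k$ nearby, for some $k>0$ independent of $s\in I_1$. For $\sigma\le\frac12$, the value $G[p](s)$ involves $p$ only within distance $2Q\sigma$ of $s$. Therefore
$$
|G[p](s)-\Psi(s,p(s))|\le N\big[\sigma+p(s+2Q\sigma)-p(s-2Q\sigma)\big]. \tag{A.3}
$$

Fix $R\ge4Q$ and suppose that $M\ge2\Gamma R\sigma$. Consider first the case $M=u(q_0+)$. Monotonicity of $p$ gives $u\ge M/2$ on $[q_0,q_0+R\sigma]$. By (A.2), $p$ increases by at most $4M$ on the $2Q\sigma$-neighborhood of this interval. The integral of the bracket in (A.3) over the interval is then at most $R\sigma^2+16Q\sigma M$, and $R\sigma^2\le\sigma M/(2\Gamma)$. By (A.1),
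$$
0\le\int_{q_0}^{q_0+R\sigma}G[p]\le-\tfrac12kR\sigma M+N\sigma M,
$$
with $N$ independent of $R$. This is impossible if $R>2N/k$.

If $M=-u(q_0-)$, the same argument applies on $[q_0-R\sigma,q_0)$. There $u\le-M/2$, while (A.1) makes the integral of $G[p]$ nonpositive. Hence $M<2\Gamma R\sigma$ for a fixed large $R$. ∎

Call a function $u:\mathbb R\to\mathbb R$ *admissible* if it is bounded and $U(x):=x+u(x)$ is nondecreasing. We use the same convention for $v$ and $V$. An admissible $u$ is a *ground state* for $\kappa$ if
$$
\Delta(u,v):=\int(v-u)\,\big(\kappa*(v+u)\big)\,dx\ge0
$$
for every admissible $v$ that equals $u$ outside a bounded set.

**Lemma A.3.** *There is a continuous function $\beta$ on $I$ with the following property. Let $\sigma_n\to0$ and $q_n\to q_\infty\in I$, and let $p_n$ be optimal for $\sigma_n$. Put*
$$
s_n(x):=q_ne^{\sigma_nx},\qquad\varepsilon_n:=\sigma_nq_np^{*\prime}(q_n),\qquad U_n(x):=\frac{p_n(s_n(x))-p^*(q_n)}{\varepsilon_n}-\beta(q_n).
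$$
*Along a subsequence, $U_n\to U=x+u$, where $u$ is a ground state for $\kappa=\kappa_{q_\infty}$. Moreover, with $b$ and $c$ evaluated at $q_\infty$,*
$$
G_n(x):=\frac{G[p_n](s_n(x))}{(2b+c)\,\varepsilon_n}\longrightarrow-\kappa*u(x) \tag{A.4}
$$
*almost everywhere and locally boundedly.*

*Proof.* Lemma A.2 and Helly's theorem give a subsequence with an admissible limit $u$.

Locally uniformly on $I$ we have $Kp^*=p^*-\sigma\,\mathbb E\xi\,qp^{*\prime}+o(\sigma)$, and $K^*g=g+\sigma\,\mathbb E\xi\,(qg)'+o(\sigma)$ for $g\in C^1$. Since $L_p+L_r=0$ along the curve, it follows that $G[p^*]=\sigma g_1+o(\sigma)$ for a continuous function $g_1$. Define $\beta:=g_1/[(2b+c)\,q\,p^{*\prime}]$ on $I$.

Put $\psi_n:=(p_n-p^*)/\varepsilon_n$. Linearizing $L_p$ and $L_r$ gives, at $s_n(x)$ and locally uniformly in $x$,
$$
\frac{G[p_n]-G[p^*]}{\varepsilon_n}=-\big\langle bK\psi_n+bK^*\psi_n+cK^*K\psi_n\big\rangle+o(1).
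$$
In the variable $x$, multiplication by $Z$ is translation by $-\xi_n$, where $\xi_n:=-\sigma_n^{-1}\log(1-\sigma_n\xi)\to\xi$. For almost every $x$, the points $x-\xi$, $x+\xi$ and $x+\xi-\xi'$ are almost surely continuity points of $U$. The right side therefore tends to $-(2b+c)\,(\kappa*u+\beta(q_\infty))$. Since $G[p^*](s_n(x))/\varepsilon_n\to(2b+c)\beta(q_\infty)$, we obtain (A.4).

This derivation did not use optimality. It applies to any schemes in $\mathcal P$ whose rescalings converge to an admissible limit.

Now let $v$ be admissible and equal to $u$ outside $(-R+1,R-1)$, where $\pm R$ are continuity points of $U$. Let $V_n$ equal $U_n$ outside $[-R,R]$. Inside, let it equal $V$ truncated to the range $[U_n(-R),U_n(R)]$. Then $V_n\to V$, and $V_n$ is the rescaling of some $\tilde p_n\in\mathcal P$. By optimality,
$$
0\ge\int_0^1\!\!\int G[p_n+t(\tilde p_n-p_n)]\,(\tilde p_n-p_n)\,ds\,dt .
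$$
Divide by $(2b+c)\varepsilon_n^2\sigma_nq_n$ and apply (A.4) to the interpolated schemes. The limit is $0\ge-\frac12\Delta(u,v)$. ∎

Below, $\nu_n:=dU_n$, and $\mathcal E(\phi):=\int\phi\,(\kappa*\phi)$ for $\phi\in L^2$.

### A.3.2.1 Proof of Theorem 3.2.1

*Part 1.* Suppose that the claim fails. Taking $\delta=1/n$ and $R=n$, we find $\sigma_n\to0$ and $q_n\to q_\infty\in I_0$ such that $\operatorname{dist}(x,\operatorname{supp}\nu_n)\to0$ for every $x\in\mathbb R$.

The transform $\hat\kappa$ is continuous and somewhere negative, and $\mathcal E$ is continuous on $L^2$. So there is a compactly supported step function $\phi$ with $\mathcal E(\phi)<0$. Write $d\phi=\sum_jm_j\delta_{x_j}$. Replace each $\delta_{x_j}$ by the normalized restriction of $\nu_n$ to a shrinking neighborhood of $x_j$ that has positive mass. This defines uniformly bounded functions $\phi_n$ that agree with $\phi$ outside these neighborhoods.

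Let $\psi_n:=\phi_n\circ s_n^{-1}$. Then $p_n+t\psi_n\in\mathcal P$ for small $t$ of either sign, so
$$
\int\big\langle2L_{pr}\,\psi_nK\psi_n+L_{rr}\,(K\psi_n)^2\big\rangle\,dq\le0 .
$$
Dividing by $\sigma_nq_n$ and passing to the limit gives $-(2b+c)\,\mathcal E(\phi)\le0$, a contradiction.

*Part 2.* We show that $u=0$ is the only ground state. Let $u_R:=u\mathbf 1_{[-R,R]}$ and $\eta_R:=\sup_{|x|\ge R-1}|u(x)|$. Let $V$ equal $U$ outside $[-R,R]$, and equal $x$ truncated to $[U(-R),U(R)]$ inside. The function $v_R:=v\mathbf 1_{[-R,R]}$ is bounded by $\eta_R$ and vanishes outside a set of length $2\sup|u|$. We have
$$
0\le\Delta(u,v)=\mathcal E(v_R)-\mathcal E(u_R)+2\int(v_R-u_R)\,\big(\kappa*(u-u_R)\big).
$$
Since $\kappa$ is supported in $[-1,1]$, the last integral involves only points within distance one of $\pm R$. Hence $\mathcal E(u_R)\le N\eta_R^2$.

Let $\psi$ be a real Schwartz function with compactly supported Fourier transform. Positivity of $\hat\kappa$ and Plancherel's theorem give $\|\psi*u_R\|_2^2\le N_\psi\,\mathcal E(u_R)$. By Fatou's lemma,
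$$
\|\psi*u\|_2^2\le NN_\psi\lim_{R\to\infty}\eta_R^2<\infty. \tag{A.5}
$$
The function $\psi*u$ is also Lipschitz, so it tends to zero at infinity. As $\psi$ is arbitrary, every limit of translates $u(y_k+\cdot)$ with $|y_k|\to\infty$ is zero. This limit is continuous, so the convergence is locally uniform and $\eta_R\to0$. Now (A.5) gives $u=0$.

By Lemma A.3, $U_n\to x$ locally uniformly along every sequence with $q_\infty\in I_0$. A tier or a jump of size at least $\delta\sigma_n$, for a fixed $\delta>0$, would survive in this limit. ∎

### A.3.3.1 Proof of Theorem 3.3.1

We first solve the limit problem.

**Lemma A.4.** *Under Assumption 3.3.1, every ground state equals a translate of $S_\ell$ almost everywhere.*

*Proof.* Let $\chi:=\ell^{-1}\mathbf 1_{[-\ell/2,\ell/2]}$. The function $W$ of (3.3.2) is even and vanishes outside $(-\ell,\ell)$. The choice of $\ell$ gives $W(0)=0$, and $\int\kappa=1$ gives $W'(0)=0$. Thus $W$ is nonnegative and $C^1$, and
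$$
\kappa=\chi*\chi-W''. \tag{A.6}
$$

For admissible $u$, with $\nu:=dU$, define the nonnegative measure
$$
D_u:=(\chi*u)^2\,dx+(W*\nu)\,\nu .
$$
Let $v$ be admissible and equal to $u$ outside $[a,a']$, and put $\mu:=dV$. We have $W''*u=(W*\nu)'$, and likewise for $v$. By (A.6) and integration by parts,
$$
\begin{aligned}
\Delta(u,v)&=\int\big[(\chi*v)^2-(\chi*u)^2\big]dx+\int W*(\mu+\nu)\,d(\mu-\nu)\\
&=D_v(B)-D_u(B)
\end{aligned} \tag{A.7}
$$
for every bounded interval $B\supset[a-\ell,a'+\ell]$. The second equality uses that $W$ is even.

We need three properties of $D_u$.

(i) Its mass on a unit interval is bounded in terms of $\sup|u|$.

(ii) If uniformly bounded admissible functions $u_k$ converge to $u$, then $D_{u_k}\to D_u$ vaguely. Indeed, $dU_k\to\nu$ vaguely, while $\chi*u_k$ and $W*dU_k$ converge locally uniformly.

(iii) $D_u=0$ if and only if $u$ is a translate of $S_\ell$. If $\chi*u=0$, then $u$ is $\ell$-periodic with mean zero, so $\nu$ is periodic with mass $\ell$ per period. If also $(W*\nu)\nu=0$, no two points of $\operatorname{supp}\nu$ are at a distance in $(0,\ell)$. So $\nu$ consists of one atom per period. The converse holds because $W$ vanishes on $\ell\mathbb Z$.

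Let $u$ be a ground state and put $d:=\sup|u|+3\ell$. For $a'-a>2d$, let
$$
\ell':=\frac{a'-a}{\lfloor(a'-a)/\ell\rfloor},\qquad\text{so that}\quad \ell\le\ell'<2\ell\quad\text{and}\quad \ell'-\ell\le\frac N{a'-a}.
$$
Let $V$ equal $U$ outside $[a,a']$. Inside, let it be the staircase $x+S_{\ell'}(x-a)$ truncated to $[U(a),U(a')]$. The truncation acts only within distance $d-2\ell$ of the endpoints.

On $[a+d,a'-d]$ the atoms of $dV$ are $\ell'\ge\ell$ apart, so the second term of $D_v$ vanishes. Also $|\chi*v|\le\ell'-\ell$ there, because $S_{\ell'}$ has mean zero over a period. By (A.7),
$$
D_u([a,a'])\le\frac N{a'-a}+D_v([a-d,a+d])+D_v([a'-d,a'+d]). \tag{A.8}
$$

By (i), the right side is bounded, so $D_u(\mathbb R)<\infty$. By (ii) and (iii), every limit of translates of $u$ towards $\pm\infty$ is then a translate of $S_\ell$. We can therefore choose $a_k\to-\infty$ and $a_k'\to+\infty$ such that both $u(a_k+\cdot)$ and $u(a'_k+\cdot)$ converge to $S_\ell$.

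Since $S_\ell$ is continuous at $0$, we have $u(a_k)\to0$ and $u(a_k')\to0$. Hence the competitors $v_k$ built on $[a_k,a_k']$ also satisfy $v_k(a_k+\cdot)\to S_\ell$ and $v_k(a'_k+\cdot)\to S_\ell$. By (ii), all three terms on the right of (A.8) tend to zero. Thus $D_u=0$, and (iii) completes the proof. ∎

Take sequences as in Lemma A.3, with $q_\infty\in I_0$. Along a subsequence,
$$
\nu_n\to\nu=\ell\sum_{j\in\mathbb Z}\delta_{x_j},\qquad x_j=x_0+j\ell .
$$
Vague convergence does not yet make $\nu_n$ discrete. That takes two more steps.

*Step 1: there is no support away from the points $x_j$.* By (A.6), $-\kappa*u=(W*\nu)'$. Suppose that $y_n\in\operatorname{supp}\nu_n$ and $y_n\to y$. Then (A.1) and (A.4) give
$$
0\le\int_y^{x_0}(W*\nu)'=-W*\nu(y).
$$
As $W*\nu>0$ except at the points $x_j$, the limit $y$ is one of them.

*Step 2: there is exactly one support point near each $x_j$.* In the variable $x$,
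$$
Kg(x)=\int w_n(t)\,g(x-t)\,dt,\qquad K^*g(x)=\int\tilde w_n(t)\,g(x+t)\,dt,
$$
where $\tilde w_n(t):=w\big((1-e^{-\sigma_nt})/\sigma_n\big)$ and $w_n(t):=e^{-\sigma_nt}\tilde w_n(t)$. These kernels are uniformly bounded, are supported in $[0,1+o(1)]$, and converge to $w$ in $L^2$.

It follows that $r:=Kp_n$ is locally Lipschitz, with $dr/dx=\varepsilon_n\,w_n*\nu_n$. Since $L_r$ is affine in $p$, the product rule applies to $g:=L_r(q,p_n,r)$ and gives
$$
dg=L_{pr}\,dp_n+L_{rq}\,dq+L_{rr}\,dr .
$$
So $K^*g$ and $G_n$ are locally Lipschitz too.

We have $dq/dx=\varepsilon_n\big(1/p^{*\prime}(q_\infty)+o(1)\big)$. Differentiating $L_p+L_r=0$ along the curve gives $L_{pq}+L_{rq}=(2b+c)\,p^{*\prime}$. Combining these facts, we obtain, almost everywhere and locally uniformly,
$$
G_n'=1-\kappa_n*\nu_n+o(1), \tag{A.9}
$$
where
$$
\kappa_n(x):=\Big\langle\rho\,w_n(x)+\rho\,\tilde w_n(-x)+(1-2\rho)\int\tilde w_n(t)\,w_n(t+x)\,dt\Big\rangle .
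$$

The functions $\kappa_n$ are uniformly bounded and vanish for $|x|>1+o(1)$. Moreover, $\kappa_n(x)\to\kappa(0)$ as $n\to\infty$ and $x\to0$ with $x\neq0$. Since $\ell>1$, the mass of $\nu_n$ near the other limit atoms does not contribute to $\kappa_n*\nu_n$ near $x_j$. The mass that does contribute concentrates at $x_j$ and tends to $\ell$.

Hence there is $\delta>0$ such that, for large $n$,
$$
G_n'\ge\tfrac12\big(1-\ell\kappa(0)\big)>0\quad\text{almost everywhere on }(x_j-\delta,x_j+\delta).
$$
Thus $G_n$ has at most one zero in this interval. By (A.1) and continuity, $G_n$ vanishes on $\operatorname{supp}\nu_n$. So the interval contains exactly one support point. Its location tends to $x_j$ and its mass tends to $\ell$.

We have shown that every sequence $(\sigma_n,q_n,p_n)$ with $\sigma_n\to0$ and $q_n\in I_0$ has a subsequence with the following property. On each bounded $x$-interval, $\nu_n$ eventually has finite support, with gaps and masses tending to $\ell(q_\infty)$. If the block structure or either uniform estimate failed, a sequence of points of failure would contradict this. The count of tiers follows by a Riemann sum, since $\ell$ is continuous. ∎

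### A.3.3.2 Proof of Proposition 3.3.2

*Case 1.* Here $\kappa(x)=\rho+(1-2\rho)(1-|x|)$ on $(-1,1)$. Thus $\ell=1+\rho>1$ and $\ell\kappa(0)=1-\rho^2<1$. Integration gives
$$
W(x)=\frac{\rho^2x^2\,[\,3+3\rho-(3+2\rho)x\,]}{6\ell^2}\ \text{ on }[0,1],\qquad W(x)=\frac{(\ell-x)^3}{6\ell^2}\ \text{ on }[1,\ell].
$$
So $W>0$ on $(0,\ell)$.

In the other two cases $\ell=3\langle\mathbb E\xi\rangle$ and $\kappa(0)=\frac12\langle w(0)\rangle$, and
$$
2W(x)=\frac{(\ell-x)^3}{3\ell^2}-\big\langle\mathbb E(\xi-x)_+\big\rangle\quad\text{on }[0,\ell].
$$

*Case 2.* We have $\ell=\frac32$ and $w(0)\le1$. Each law is a mixture of uniform laws on subintervals of $[0,1]$ centered at $\frac12$. So $\mathbb E(\xi-x)_+$ is at most its value for the window, and Case 1 gives $W>0$.

*Case 3.* Let $\bar\tau:=\langle\tau\rangle$, so that $\ell=\frac32\bar\tau\ge\frac98$. The Kantorovich inequality gives $\bar\tau\langle1/\tau\rangle\le\frac{49}{48}$, and hence $\ell\kappa(0)<1$. For $0<x\le\frac34$,
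$$
2W(x)=\frac{x^2}{\bar\tau}\Big[\frac23-\frac{\bar\tau\langle1/\tau\rangle}2-\frac{4x}{27\bar\tau}\Big]\ge\frac{x^2}{\bar\tau}\Big[\frac23-\frac{49}{96}-\frac4{27}\Big]>0 .
$$
For $\frac34\le x<1$, the function $\mathbb E(\xi-x)_+=(\tau-x)_+^2/(2\tau)$ is convex in $\tau$. It therefore suffices to treat the population with $\tau\in\{\frac34,1\}$ and the same mean. For that population, $\langle\mathbb E(\xi-x)_+\rangle$ is a constant multiple of $(1-x)^2$. The ratio $(\ell-x)^3/(1-x)^2$ is nondecreasing on $[\frac34,1)$ because $\ell\ge\frac98$, so positivity extends from $x=\frac34$. On $[1,\ell)$ it is immediate. ∎

### A.3.4.1 Proof of Theorem 3.4.1

Put $r:=Kp$ and $\vartheta:=r-h'$. The function $\vartheta$ is locally Lipschitz on $(0,Q]$ and increases at a rate of at least $\min|h''|>0$.

Suppose that $\operatorname{supp}dp$ accumulates at a point of $(0,Q)$ where $\theta_0<\vartheta<\theta_1$. Every open interval $H$ around that point contains three disjoint intervals of positive $dp$-mass. Some nonzero linear combination of the three restrictions of $dp$ has zero mass and zero first moment. It equals $\Phi''$ for a Lipschitz function $\Phi\ne0$ that vanishes outside $H$. For small $t>0$, both $p\pm t\Phi'$ belong to $\mathcal P$. The constants below do not depend on $H$ or $\Phi$, provided that $H$ is short.

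Integration by parts gives
$$
\psi(q):=K\Phi'(q)=\frac1{(\sigma q)^2}\int_0^qw'\Big(\frac{q-s}{\sigma q}\Big)\Phi(s)\,ds .
$$
Therefore $|\psi|\le N\|\Phi\|_1$ everywhere, and on $H$
$$
\psi'(q)=\frac{w'(0+)}{(\sigma q)^2}\,\Phi(q)+O(\|\Phi\|_1).
$$

By optimality, $J_\sigma(p+t\Phi')+J_\sigma(p-t\Phi')-2J_\sigma(p)\le0$. The left side equals
$$
\int t\Phi'\big[L_p(q,r+t\psi)-L_p(q,r-t\psi)\big]dq+\int\big[L(q,p,r+t\psi)+L(q,p,r-t\psi)-2L(q,p,r)\big]dq .
$$
The second integrand is $O(t^2\|\Phi\|_1^2)$, except where $\vartheta$ is within $Nt\|\Phi\|_1$ of $\theta_0$ or $\theta_1$. That set has length $O(t\|\Phi\|_1)$, and the integrand is $O(t\|\Phi\|_1)$ on it. So the second integral is $O(t^2\|\Phi\|_1^2)$.

The first integral, divided by $t^2$, tends to
$$
-2(1-\alpha)\int f(\vartheta)\,\Phi'\psi=2(1-\alpha)\int\Phi\,\big(f(\vartheta)\psi\big)'\ge\frac1N\|\Phi\|_2^2-N\|\Phi\|_1^2 .
$$
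Thus $\|\Phi\|_2^2\le N\|\Phi\|_1^2\le N|H|\,\|\Phi\|_2^2$, which is false for short $H$. ∎

### A.3.5.1 Proof of Theorem 3.5.1

*Step 1: an upper bound on profit.* The perceived price is $r(y)=[P(y)-P(zy)]/(\sigma y)$, which is continuous on $(0,Q]$. With $\vartheta:=r-h'$, telescoping gives
$$
P(y)=\hat h(y)+\sum_{k\ge0}\sigma z^ky\,\vartheta(z^ky). \tag{A.10}
$$
The allocation (3.1.2) is nondecreasing, and $\vartheta(s)\le\theta'$ whenever $0<s\le q(\theta')$. Consequently, for $0<s\le q(\theta)$,
$$
\vartheta(s)\le\theta-\big|\{\theta'\in[\theta_0,\theta]:q(\theta')>s\}\big|. \tag{A.11}
$$

For $0\le s\le y$, let $M(s,y):=\sum_{k\ge0:\,z^ky<s}\sigma z^ky$. If $s>0$, this is the largest point $z^ky$ strictly below $s$. Hence $zs\le M(s,y)<s$, with equality on the left exactly when $s/y$ is a power of $z$.

Substituting (A.11) in (A.10) and integrating over types, the profit satisfies
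$$
\pi(P)\le\mathcal V(q)-\mathcal R(q), \tag{A.12}
$$
where
$$
\mathcal R(q):=\iint_{\theta'<\theta}\big[M(q(\theta'),q(\theta))-zq(\theta')\big]\,d\theta'\,dF(\theta)\ge0.
$$

*Step 2: rounding to a ladder.* The function $\hat h''-C''$ is bounded on $[0,Q]$ by a constant $N_0$ independent of $\sigma$. Also $\hat h'\to h'$ uniformly, because $\hat h'(y)$ is a Riemann sum for $\int_0^1[h'(ty)+ty\,h''(ty)]\,dt=h'(y)$. So, for small $\sigma$, the integrand of $\mathcal V$ decreases in the quantity on $[zQ,Q]$.

For $x,y>0$, let $a\le x<a/z$ be consecutive points of $yz^{\mathbb Z}$, and put $d(x,y):=(x-a)(a/z-x)$. Put $d(0,y):=0$.

Given $y$, round the allocation to $\{0\}\cup(yz^{\mathbb Z}\cap[0,Q])$ as follows. Quantities above the highest point are lowered to it, which does not reduce $\mathcal V$. Any other positive quantity $x$ goes to $a/z$ if $(x-a)/(a/z-a)>\zeta$, and to $a$ otherwise. Here $\zeta$ is uniform on $(0,1)$ and common to all types. This rounding preserves monotonicity, and its random part has mean $x$ and variance $d(x,y)$. Therefore
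$$
\mathcal V(q)\le\Pi+\frac{N_0}2\int d(q(\theta),y)\,dF(\theta)\qquad\text{for every }y>0. \tag{A.13}
$$

For $0<s\le x\le Q$ and $M=M(s,x)$, we have
$$
d(s,x)=\frac{(s-M)(M-zs)}z,\qquad d(x,s)=\frac{x^2}{M^2}(s-M)(M-zs).
$$
Since $s-M\le\sigma s$ and $M\ge zs$, it follows that
$$
x\,d(s,x)+s\,d(x,s)\le\frac{2\sigma Q^2}{z^2}\,(M-zs).
$$
Suppose that $\bar q:=\int q\,dF$ is positive, and average (A.13) over $y=q(\theta')$ with the weights $q(\theta')\,dF(\theta')/\bar q$. This gives
$$
\mathcal V(q)\le\Pi+\frac{\sigma N_0Q^2\|f\|_\infty}{z^2\,\bar q}\,\mathcal R(q). \tag{A.14}
$$

Giving a small quantity $y$ to the types above some $\hat\theta$ close to $\theta_1$ shows that
$$
\Pi\ge(1-F(\hat\theta))\,[\hat\theta y+yh'(y)-C(y)]=:\pi_0>0
$$
for every $\sigma$. On the other hand, $\mathcal V(q)\le[\theta_1+h'(0)-C'(0)]\,\bar q$. So $\bar q$ is bounded away from zero, uniformly in $\sigma$, whenever $\pi(P)\ge\pi_0/2$. For small $\sigma$, (A.12) and (A.14) then give
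$$
\pi(P)+\mathcal R(q)\le\mathcal V(q)\le\Pi+\tfrac12\mathcal R(q) \tag{A.15}
$$
for all such schemes. In particular, no scheme earns more than $\Pi$.

*Step 3: approaching $\Pi$.* By setting small quantities to zero, it suffices to treat a ladder allocation $q$ with finitely many positive values $y_1<\dots<y_m$. Let $y_j$ be given to the types in $(\tau_j,\tau_{j+1})$, where $\theta_0\le\tau_1<\dots<\tau_{m+1}=\theta_1$. For small $\varepsilon>0$, put
$$
H_j:=\big[y_j(1+\varepsilon)^{2(j-m)-1},\ y_j(1+\varepsilon)^{2(j-m)}\big].
$$
Let $\vartheta$ be smooth and nondecreasing, rise from $\tau_j$ to $\tau_{j+1}$ across $H_j$, and be locally constant elsewhere. Define $P$ by (A.10). Then $P$ is $C^1$ and its perceived price is $\vartheta+h'$.

Types below $\tau_1$ buy nothing. A type $\theta\in(\tau_j,\tau_{j+1})$ stops at some $x\in H_j$ with $\vartheta(x)=\theta$. For $k\ge1$, the point $z^kx$ lies to the right of $H_i$ if $y_i\le z^ky_j$, and to its left otherwise. Hence, for all $k\ge0$,
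$$
\vartheta(z^kx)=\theta-\big|\{\theta'\in[\theta_0,\theta]:q(\theta')>z^ky_j\}\big| .
$$
As $\varepsilon\to0$ we have $x\to y_j$, so the profit tends to $\mathcal V(q)-\mathcal R(q)=\mathcal V(q)$. This proves part 1.

*Step 4: the remaining claims.* Along a sequence with $\pi(P_n)\to\Pi$, (A.15) gives $\mathcal R(q_n)\to0$ and $\mathcal V(q_n)\to\Pi$. The function $M$ is lower semicontinuous. By Fatou's lemma and dominated convergence, a pointwise limit $q$ has $\mathcal R(q)=0$ and $\mathcal V(q)=\Pi$. For almost every pair of types with positive quantities, the ratio of their quantities is then a power of $z$. Part 2 follows from Fubini's theorem.

Finally, if $\theta-(1-F)/f$ is nondecreasing, so is $\theta-z(1-F)/f$. The largest pointwise maximizer on a ladder is then nondecreasing in $\theta$. Every ladder is contained in one with $t\in[zQ,Q]$, and the resulting value is continuous in $t$. This proves part 3. ∎

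## References

Alberti, G., Müller, S. (2001). A new approach to variational problems with multiple scales. *Communications on Pure and Applied Mathematics* 54, 761–825.

Bagh, A., Bhargava, H. K. (2013). How to price discriminate when tariff size matters. *Marketing Science* 32, 111–126.

Bergemann, D., Cai, Y., Wu, J., Zabarnyi, K. (2026). The near-optimality of two-part tariffs for nonlinear pricing. Cowles Foundation Discussion Paper 2534.

Cohn, H., Kumar, A. (2007). Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society* 20, 99–148.

De Luca, L., Pini, G., Ponsiglione, M., Santilli, F. (2026). Periodic ground states for a one-parameter family of nonlocal energies on the real line. arXiv:2607.29663.

Farhi, E., Gabaix, X. (2020). Optimal taxation with behavioral agents. *American Economic Review* 110, 298–336.

Giuliani, A., Lebowitz, J. L., Lieb, E. H. (2009). Periodic minimizers in 1D local mean field theory. *Communications in Mathematical Physics* 286, 163–177.

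Ito, K. (2014). Do consumers respond to marginal or average price? Evidence from nonlinear electricity pricing. *American Economic Review* 104, 537–563.

Kunz, H. (1974). The one-dimensional classical electron gas. *Annals of Physics* 85, 303–335.

Lachand-Robert, T., Peletier, M. A. (2001). Newton's problem of the body of minimal resistance in the class of convex developable functions. *Mathematische Nachrichten* 226, 153–176.

Lamboley, J., Novruzi, A. (2009). Polygons as optimal shapes with convexity constraint. *SIAM Journal on Control and Optimization* 48, 3003–3025.

Liebman, J. B., Zeckhauser, R. J. (2004). Schmeduling. Working paper, Harvard University.

Likos, C. N., Lang, A., Watzlawek, M., Löwen, H. (2001). Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Physical Review E* 63, 031206.

Martimort, D., Stole, L. A. (2020). Nonlinear pricing with average-price bias. *American Economic Review: Insights* 2, 375–396.

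Maskin, E., Riley, J. (1984). Monopoly with incomplete information. *RAND Journal of Economics* 15, 171–196.

Matějka, F. (2015). Rigid pricing and rationally inattentive consumer. *Journal of Economic Theory* 158, 656–678.

Murillo Taborda, D. A. (2021). Nonlinear pricing with misspecified and arbitrary perception of the marginal price. arXiv:2104.10281.

Mussa, M., Rosen, S. (1978). Monopoly and product quality. *Journal of Economic Theory* 18, 301–317.

Onsager, L. (1939). Electrostatic interaction of molecules. *Journal of Physical Chemistry* 43, 189–196.

Shaffer, B. (2020). Misunderstanding nonlinear prices: Evidence from a natural experiment on residential electricity demand. *American Economic Journal: Economic Policy* 12(3), 433–461.

Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.

Wong, P. W. P. (2026). Monopoly pricing when consumers use a misspecified model. arXiv:2612.09213.
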